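\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Rev}{\mathrm{Rev}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{When Delay Pays:\\ Sharp Timeline Rankings under News Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with news utility cares about when she learns the outcome of a mechanism. Duraj (2018) studies a monopolist who screens such an agent on her loss aversion, with equal news utility parameters for consumption and money, and states that a timeline without delays is always optimal. We give a counterexample and find the exact conditions under which the conclusion holds.

Let $r$ be the Gini coefficient of the value of the good and $\mu$ the weight on news utility. With sure payments and any given smooth, positive density of loss aversion, no delay is optimal for all admissible consumption utilities if and only if $r\ge 1/(1+\mu)$. With random payments, it is optimal for all such densities and utilities if and only if $r\ge\max\{1/(1+\mu),r^*\}$, where $r^*\approx0.507$ solves an explicit equation. As $r\to0$, the largest factor by which delays can raise profit is asymptotic to $\ln(1/r)$.

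We also consider auctions of one indivisible object to symmetric bidders whose news utility in consumption is not dominant. For all preference parameters, delays are strictly better in some environments and strictly worse in others. For all-pay auctions we characterize the parameters at which they never help.
\end{abstract}

\section{Introduction}

An agent who faces a mechanism decides whether to take part, then chooses what to play, and finally learns the outcome. If changes in her beliefs affect her utility, the designer can influence her behavior by spacing these events apart. Duraj \cite{duraj} introduced this design problem and compared three timelines. In timeline A everything happens at once. In timeline B the outcome arrives with a delay. In timeline C there is also a delay between participation and play, so that the two decisions are made by selves with different objectives.

Theorem 1 of \cite{duraj} concerns a monopolist who does not know the buyer's loss aversion. It states that A is weakly more profitable than B, and B weakly more profitable than C. The paper conjectures that C may become optimal with random payments and a stronger surprise effect in money. Its Theorem 2 concerns auctions and shows by a numerical example that A and C cannot be ranked uniformly.

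The comparison of A with B is correct, but the rest of the screening theorem is not. In Example 1 below, which has uniform distributions and square-root utility and meets all the assumptions of \cite{duraj}, timeline C is strictly best. Our main results determine when the stated ranking can be relied on. We keep the assumption that the news utility parameters are equal across the two dimensions, and allow any weight $\mu>0$ on news utility where \cite{duraj} has $\mu=1$. The distribution of the value of the good matters only through its Gini coefficient $r$.

Theorem \ref{th:sure} treats sure payments and an arbitrary fixed admissible distribution of loss aversion. Timeline A is optimal for all admissible consumption utilities exactly when $r\ge1/(1+\mu)$, and B dominates C for all of them exactly when $r\ge1/\mu$. For $\mu=1$ the first condition reads $r\ge1/2$ and the second never holds.

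Theorem \ref{th:random} allows random payments. Timeline A is then optimal for all admissible distributions and utilities exactly when, in addition, $r\ge r^*\approx0.507$. This settles the role of random payments in the conjecture when the parameters are equal across dimensions. Theorem \ref{th:size} shows that the loss from using timeline A is unbounded and finds its exact leading order as $r\to0$.

For auctions, under the parameter restriction of \cite{duraj}, Theorem \ref{th:auction} replaces the numerical example with a proof that both strict rankings of A and C occur at every value of the preference parameters. It also gives a necessary and sufficient condition for A to dominate all-pay auctions in timeline C under every value distribution.

The next two subsections describe preferences and earlier work. Section \ref{sec:screen} treats screening and Section \ref{sec:auction} auctions. Proofs are in the appendix.

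\subsection{Preferences}\label{sec:pref}

We use the preferences and decision procedure of \cite[Section 1.1]{duraj}. An option gives the agent a random consumption value $X\ge0$ and requires a random payment $t$. Both are integrable. Without the mechanism she expects zero of each.

\paragraph{News utility.} In dimension $j\in\{g,m\}$ (good and money), good news has weight $\mu^j$ and bad news has weight $\mu^j\lambda^j$. Put
\[
\Lambda^j=\mu^j(\lambda^j-1),\qquad T=\E[t],\qquad L=\E[t^+],\qquad \omega(Z)=\E[(Z-Z')^+],
\]
where $Z'$ is an independent copy of $Z$. Note that
\begin{equation}\label{eq:L}
L\ge\max\{T,0\},\qquad \omega(t)\le \E|t|=2L-T .
\end{equation}
Intrinsic utility is $\E X-T$. Accepting the option produces a \emph{surprise effect} $\mu^g\E X-\mu^mT-\Lambda^mL$. A delayed outcome adds a \emph{realization effect} with mean $-\Lambda^g\omega(X)-\Lambda^m\omega(t)$. The decision utilities are
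\begin{align*}
u^A&=(1+\mu^g)\E X-(1+\mu^m)T-\Lambda^mL,\\
u^B&=u^A-\Lambda^g\omega(X)-\Lambda^m\omega(t),\\
u^C&=\E X-T-\Lambda^g\omega(X)-\Lambda^m\omega(t).
\end{align*}

\paragraph{Decision procedure.} In timeline A the agent maximizes $u^A$ over the menu and accepts if the maximum is non-negative. Timeline B is the same with $u^B$. In timeline C the \emph{play-self}, for whom the surprise is past, maximizes $u^C$. The \emph{participation-self} foresees this choice and accepts if it gives $u^B\ge0$. Acceptance is binding.

As usual with direct mechanisms, the designer specifies a measurable selection of optimal choices along with the menu. Optimal profit and revenue are suprema over mechanisms.

\subsection{Related Literature}

News utility is due to K\H{o}szegi and Rabin \cite{kr}. The closest work is \cite{duraj}. We take from it the two models, the dominance of A over B, the complete-information bound on profit in C, and the idea that payment risk is a useful instrument in C.

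Esteban, Miyagawa and Shum \cite{ems} study nonlinear pricing for tempted consumers who decide whether to enter a store before choosing in it. Entry and choice are governed by different objectives there too. Heidhues and K\H{o}szegi \cite{hk} and Balzer and Rosato \cite{br} show that a seller facing loss-averse buyers can gain from random prices and reserve prices, under personal equilibrium. Eisenhuth \cite{eis} and Gershkov et al.\ \cite{gmsz} derive optimal static auctions for loss-averse and for more general non-expected utility bidders.

Ahn, Zhang and Zhang \cite{azz} and Zhang and Zhang \cite{zz} extract almost all surplus from non-expected utility buyers when the number of stages is unrestricted. The latter paper includes an example with news utility. Those results use many rounds of randomization and do not rank the timelines above, which have one choice and one realization.

Our proofs use two standard devices: pricing each marginal unit separately \cite{wilson}, and equal-revenue distributions as extremal examples.

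\section{Screening on loss aversion}\label{sec:screen}

\subsection{Set Up}

A monopolist with marginal cost $c>0$ offers contracts $(q,t)$, where $q\ge0$ is a sure quantity. The consumption value is $X=v(q)\theta$, and the buyer learns $\theta\sim F$ only at the realization stage.

\paragraph{Assumption (S)} $F$ has bounded support in $[0,\infty)$ and mean $m>0$. The buyer has $\mu^g=\mu^m=\mu>0$ and $\lambda^g=\lambda^m=\lambda$. Her private type $\lambda\in[1,\bar\lambda]$, where $\bar\lambda>1$, has distribution $G$. Both $G$ and $v$ are \emph{admissible}:
\begin{itemize}
\item $G$ has a continuously differentiable, strictly positive density on $[1,\bar\lambda]$.
\item $v$ is continuous with $v(0)=0$, $v'>0$, $v''<0$, $v'(0+)=\infty$ and $v'(\infty)=0$, and $v'v^{k-1}$ is bounded away from zero for some $k>1$.
\end{itemize}
The setting of \cite{duraj} is the case $\mu=1$, $\bar\lambda\le2$. We have added $v'(\infty)=0$ to keep profit finite. The Gini coefficient of $F$ is
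\[
r=\omega(\theta)/m\in[0,1),
\]
which is $M/m$ in the notation of \cite{duraj}. Every uniform $F$ has $r\le1/3$. If the good is either worthless or has a fixed positive value, $r$ is the probability that it is worthless.

We write $\Pi^A,\Pi^B,\Pi^C$ for optimal profits with sure payments. We write $\widetilde\Pi^C$ for the optimal profit in C when $t$ may be any integrable lottery.

\subsection{Incentive Compatibility and Individual Rationality}

We describe a contract by its expected value $y$, its \emph{discount} $p$ and its \emph{risk} $R$:
\[
y=mv(q),\qquad p=y-T,\qquad R=ry+\omega(t).
\]
It earns $S(y)-p$, where $S(y)=y-cv^{-1}(y/m)$. The function $S$ is strictly concave on $[0,\infty)$, with $S(0)=0$, $S'(0)=1$ and $S'(\infty)=-\infty$. We relabel types by
\[
\alpha=\frac{\mu(\lambda-1)}{1+\mu\lambda}\in[0,\bar\alpha],\qquad\text{so that}\qquad
z(\alpha):=\mu(\lambda-1)=\frac{(1+\mu)\alpha}{1-\alpha}.
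\]
Let $H$ be the distribution function of $\alpha$. It has a positive $C^1$ density on $[0,\bar\alpha]$ exactly when $G$ is admissible. After dividing $u^A$ and $u^B$ by $1+\mu\lambda$ we have
\begin{equation}\label{eq:u}
u^A=p-\alpha(p+L),\qquad u^B=p-\alpha(p+L+R),\qquad u^C=p-z(\alpha)R .
\end{equation}
Here $p+L\ge y$, with equality if $t\ge0$. Put
\[
\beta=1+r,\qquad \gamma=(1+\mu)r .
\]
With sure non-negative payments, type $\alpha$ needs a discount of $\alpha$ per unit of $y$ in timeline A and of $\beta\alpha$ in timeline B. In timeline C the participation-self needs $\beta\alpha$ on average, while the play-self needs $\gamma\alpha/(1-\alpha)$ at the margin.

Define
\[
D(s)=\max_{\alpha\ge0}\,(s-\alpha)^+H(\alpha),\qquad
\Pi_b=\int_0^\infty b\,D\big(S'(x)/b\big)\,dx\quad\text{for } b\in\{1,\beta\}.
\]
The following is a standard formula, extended to cover payment lotteries.

\begin{proposition}\label{pr:AB}
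$\Pi^A=\Pi_1$ and $\Pi^B=\Pi_\beta$, and random payments raise neither. Hence $\Pi^A\ge\Pi^B>0$.
\end{proposition}

\subsection{Optimal timeline choice}

\paragraph{Example 1.} Let $\mu=1$, $v(q)=\sqrt q$ and $c=1/2$. Let $G$ be uniform on $[1,2]$ and $F$ uniform on $[1/2,3/2]$, so that $m=1$ and $r=1/6$. The virtual valuations of \cite[Section 2.3]{duraj} are
\[
\Psi^A(\lambda)=\frac4{(1+\lambda)^2},\qquad \Psi^B(\lambda)=\frac{14}{3(1+\lambda)^2}-\frac16 .
\]
Both are positive and decreasing, so optimal profit is $\E[\Psi^2]/2$. This gives $\Pi^A=19/81$ and $\Pi^B=1187/5832$.

In timeline C, offer each $y=\sqrt q\in[1/2,1]$ at the price
\[
t(y)=\frac{y^2}6+\frac{2y}3-\frac5{72}>0 .
\]
The play-self maximizes $(7-\lambda)y/6-t(y)$, and her unique choice is $y=(3-\lambda)/2$. The participation-self then obtains
\[
\frac{13-\lambda}6\,y-(1+\lambda)t(y)=\frac{(2y-1)(6y^2+21y-10)}{36}\ge0 ,
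\]
so every type accepts. Since $y$ is uniform on $[1/2,1]$, profit is $\E[t(y)-y^2/2]=17/72$. Therefore
\[
\Pi^C\ge\frac{17}{72}>\frac{19}{81}=\Pi^A>\Pi^B .
\]

This contradicts Theorem 1 of \cite{duraj}. The proof there correctly bounds $\Pi^C$ by the profit of timeline B under complete information. It then treats this bound as $\Pi^B$, which is smaller because of information rents. The correct statement is the following.

\begin{theorem}\label{th:sure}
Under Assumption (S), fix $F$, $G$, $c$ and $\mu$, and let payments be sure.

1) $\Pi^A\ge\Pi^C$ for every admissible $v$ if and only if $r\ge1/(1+\mu)$.

2) $\Pi^B\ge\Pi^C$ for every admissible $v$ if and only if $r\ge1/\mu$.
\end{theorem}

If $\gamma<1$, the play-self of a mildly loss-averse buyer accepts additional units at a smaller discount than timeline A requires. The participation-self dislikes these purchases, but puts up with them as long as she keeps a rent on the first units. The monopolist thus recovers part of that rent. The theorem shows that this gain can outweigh the realization effect whenever $\gamma<1$.

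\paragraph{Random payments.} For $r\in(0,1)$ put $\ell(y)=\max\{y,\,(r+(1-r)y)/2\}$ and
\begin{equation}\label{eq:I}
I(r)=\int_0^1\frac{dy}{r+\ell(y)}=\ln\frac{(1+r)^2}{r(2+r)}+\frac2{1-r}\ln\frac{2(2+r)}{3(1+r)} .
\end{equation}
The integral shows that $I$ is strictly decreasing and that $I(2/3)\le\ln(5/2)<1$. Also $I(1/2)=\ln(2000/729)>1$. So $I(r)=1$ has a unique root $r^*\in(1/2,2/3)$. Numerically, $r^*\approx0.507$.

\begin{theorem}\label{th:random}
Under Assumption (S), fix $F$, $\bar\lambda$, $c$ and $\mu$. Then $\Pi^A\ge\widetilde\Pi^C$ for all admissible $G$ and $v$ if and only if
\[
r\ge\max\Big\{\frac1{1+\mu},\,r^*\Big\}.
\]
\end{theorem}

For every $\mu\ge1$, random payments therefore strictly enlarge the set of $F$ for which C can be strictly best. The mechanism that does this attaches money risk, including rebates, to the small contracts, until all contracts are almost equally risky. The play-self then needs almost no discount to buy more. The constant $r^*$ arises because large money risk requires large positive payments, which the participation-self experiences as bad news.

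\paragraph{The value of delay.} The gain in Example 1 is small, but in general it need not be.

\begin{theorem}\label{th:size}
Let Assumption (S) hold and $r>0$.

1) $\Pi^C\le\widetilde\Pi^C\le(1+r)\ln(1+1/r)\,\Pi^A$.

2) For fixed $\bar\lambda$, $c$ and $\mu$, the suprema of $\Pi^C/\Pi^A$ and of $\widetilde\Pi^C/\Pi^A$ over admissible $G$ and $v$ both equal $(1+o(1))\ln(1/r)$ as $r\to0$.
\end{theorem}

\section{Private information about values}\label{sec:auction}

\subsection{Set Up}

One indivisible object is offered to $N\ge2$ bidders, each of whom knows her own value $\theta_i$.

\paragraph{Assumption (A)} Values are independent draws from $F$, which has a continuously differentiable, strictly positive density $f$ on $[\underline\theta,\bar\theta]\subset[0,\infty)$. The bidders share the known parameters $\mu^g,\mu^m>0$ and $\lambda^g,\lambda^m>1$. As in \cite{duraj}, news utility in consumption is not dominant: $\Lambda^g\le1$.

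\medskip
We call $F$ \emph{regular} if $\theta-(1-F(\theta))/f(\theta)$ is strictly increasing. A bidder who stays out receives and pays nothing. Entrants send messages simultaneously, without seeing who else has entered. The auctioneer may randomize and may treat bidders asymmetrically. We consider pure-strategy equilibria, in which each bidder follows the procedure of subsection \ref{sec:pref} on the menu induced by the others' strategies. An auction is \emph{all-pay} if an entrant's payment is a deterministic function of her own message.

Put $\kappa=\lambda^m\mu^m$, $\rho=(1+\mu^g)/(1+\kappa)$ and
\[
W(Q)=Q-\Lambda^gQ(1-Q),\qquad V(Q)=W(Q)+\mu^gQ .
\]
A message that wins with probability $Q$ gives
\begin{equation}\label{eq:ua}
u^C=W(Q)\theta-T-\Lambda^m\omega(t),\qquad u^B=u^C+\mu^gQ\theta-\mu^mT-\Lambda^mL .
\end{equation}
We write $\Rev^A$, $\Rev^B$ and $\Rev^C$ for optimal revenues.

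\subsection{Timeline Optimality}

As in \cite{duraj}, $\Rev^A\ge\Rev^B$, so we compare A with C.

\begin{theorem}\label{th:auction}
Under Assumption (A), fix any preference parameters.

1) For every $N\ge2$ there is a regular $F$ with $\underline\theta=0$ such that $\Rev^C>\Rev^A$.

2) For every $F$, $\Rev^A>\Rev^C$ for all sufficiently large $N$.

3) Fix $N\ge2$ and restrict timeline C to all-pay auctions. Then A is weakly better than C for every $F$ if and only if
\[
\mu^g\ge\lambda^m\mu^m(1+\Lambda^g).
\]
The same holds if only regular $F$ are considered.
\end{theorem}

The example in \cite{duraj} attributes the advantage of C to high loss aversion in money and a positive lowest value. Part 1) shows that neither is necessary. Its proof uses a market in which high values are rare, so that an entrant faces little risk of losing the object. With many bidders this risk cannot be removed at negligible cost, which gives part 2).

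\section{Conclusions}

In the screening model, the Gini coefficient of the value of the good and the weight on news utility decide whether a monopolist can disregard delays without further information. Below the thresholds the best timeline depends on $v$ and $G$, and we have not characterized it for each such pair. Random quantities, and different news utility parameters for consumption and money, are also outside our screening results.

\appendix

\section{Auxiliary Results}

The first lemma compares an arbitrary assignment of contracts with the benchmark $\Pi_b$.

\begin{lemma}\label{lm:comp}
Let each type in a measurable set $P\subset(0,\alpha_1]$ receive a contract with value $y(\alpha)$ and discount $p(\alpha)$. Suppose $Y:(0,\alpha_1]\to[0,\infty)$ is non-increasing and that on $P$
\begin{equation}\label{eq:comp}
Y(\alpha)\ge y(\alpha),\qquad p(\alpha)\ge b\Big(\alpha Y(\alpha)+\int_\alpha^{\alpha_1}Y(\sigma)\,d\sigma\Big).
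\end{equation}
Then $\int_P(S(y)-p)\,dH\le\Pi_b$.
\end{lemma}

\begin{proof}
Let $\zeta(x)=\sup\{\alpha:Y(\alpha)>x\}$, with $\sup\emptyset=0$. The bracket in \eqref{eq:comp} equals $\int_0^{Y(\alpha)}\zeta(x)\,dx$. Hence on $P$
\[
S(y(\alpha))-p(\alpha)\le\int_0^{Y(\alpha)}(S'(x)-b\zeta(x))^+dx .
\]
The right side is non-negative. Its integral over $(0,\alpha_1]$ with respect to $H$ is $\int_0^\infty(S'-b\zeta)^+H(\zeta)\,dx\le\Pi_b$.
\end{proof}

\begin{lemma}\label{lm:env}
In timeline C let $p(\alpha)$ and $R(\alpha)$ belong to the play-self's choice, and fix $\alpha_1\in(0,\bar\alpha]$. There is a finite measure $\nu\ge0$ on $(0,\alpha_1]$ such that, for all but countably many $\alpha\in(0,\alpha_1)$,
\begin{equation}\label{eq:env}
R(\alpha)=R(\alpha_1)+\nu((\alpha,\alpha_1]),\qquad p(\alpha)=p(\alpha_1)+\int_{(\alpha,\alpha_1]}z\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
The maximized utility $U=p-zR$ is convex in $z$ with subgradient $-R$. So $R$ is non-increasing and $U(\alpha)=U(\alpha_1)+\int_\alpha^{\alpha_1}R\,dz$. Define $\nu$ by $\nu((\alpha,\alpha_1])=R(\alpha+)-R(\alpha_1)$ for $\alpha<\alpha_1$. At continuity points of $R$, \eqref{eq:env} follows from $p=U+zR$ and Fubini's theorem.
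\end{proof}

\paragraph{A reduction.} To bound profit in C from above it suffices to fix a participating type $\alpha_1>0$ and bound the profit from participants in $(0,\alpha_1]$. One then lets $\alpha_1$ approach the supremum of the participants, using that $H$ has no atoms and that profit per participant is at most $\max S$. In such arguments we \emph{define} $p$ and $R$ on $(0,\alpha_1]$ by \eqref{eq:env}. We let $P$ be the set of participants in $(0,\alpha_1]$ without the countably many exceptions. Note that $\alpha_1\in P$.

\medskip
When a menu is written in terms of $(y,t)$, the buyer's behavior depends on neither $S$ nor $H$. This allows us to construct examples with non-smooth data and smooth them afterwards.

\begin{lemma}\label{lm:smooth}
1) Let $s:[0,\bar y]\to[0,1)$ be continuous and non-increasing, and let $\eta>0$. There is an admissible $v$ such that $S'\ge s$ on $[0,\bar y]$ and, for every $H$ and $b$,
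\[
\Pi_b\le\int_0^{\bar y}b\,D(s(x)/b)\,dx+\eta .
\]

2) Let $0<\alpha_1<s\le\bar\alpha$ be constants. Put $H_0(\alpha)=(s-\alpha_1)/(s-\alpha)$ on $[0,\alpha_1]$ and $H_0=1$ above $\alpha_1$. Let $\Theta(H)=\int H\,d\chi-c_0$, where $\chi$ is a finite measure on $(0,\bar\alpha]$, $c_0$ is a constant and $\Theta(H_0)>0$. Suppose a menu earns at least $\Theta(H)$ in timeline C for all admissible data with $S(y)\ge sy$ on $[0,1]$. Then the supremum over admissible $G$ and $v$ of the ratio of its profit to $\Pi^A$ is at least $\Theta(H_0)/(s-\alpha_1)$.
\end{lemma}

\begin{proof}
1) Choose a $C^2$ function $S$ with $S(0)=0$, $S'(0)=1$, $S'(\infty)=-\infty$ and $S''$ negative and bounded, such that
\[
S'\ge s\ \text{ on }[0,\bar y],\qquad \int_0^\infty (S')^+\le\int_0^{\bar y}s+\eta .
\]
For this, let $S'$ fall steeply from $1$, stay just above $s$, and fall steeply again after $\bar y$. The inverse of $y\mapsto(y-S(y))/c$, divided by $m$, is an admissible $v$. In particular $vv'=cy/(m^2(1-S'(y)))\ge c/(m^2\sup|S''|)$, so $k=2$ works. The bound on $\Pi_b$ holds because $D$ is $1$-Lipschitz and vanishes on $(-\infty,0]$.

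2) Add to $\alpha\sim H_0$ an independent noise with a smooth density supported in $(0,1/n)$, for large $n$. Mix the result with weight $1/n$ on the uniform distribution over $[0,\bar\alpha]$. This gives admissible $H_n$ with $H_n\le H_0+1/n$ and $H_n\to H_0$ on $(0,\bar\alpha]$. Hence $\Theta(H_n)\to\Theta(H_0)$, and under $H_n$ we have $D(s)\le s-\alpha_1+1/n$. Now apply 1) to the constant function $s$ on $[0,1]$ with $\eta=1/n$.
\end{proof}

\section{Proofs for Section \ref{sec:screen}}

\begin{proof}[Proof of Proposition \ref{pr:AB}]
In timeline A put $b=1$ and $Y=p+L$. In timeline B put $b=\beta$ and $Y=(p+L+R)/\beta$. Treat rejection as the contract with $y=p=Y=0$. In both cases $Y\ge y$, and by \eqref{eq:u} type $\alpha$ maximizes $p-b\alpha Y$. So $Y(\alpha)$ is non-increasing. The envelope formula and participation of type $\bar\alpha$ give $p(\alpha)-b\alpha Y(\alpha)\ge b\int_\alpha^{\bar\alpha}Y$. By Lemma \ref{lm:comp}, profit is at most $\Pi_b$, also with random payments.

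Conversely, let $S'(y^*)=0$. For $x<y^*$ let $\zeta(x)$ maximize $(S'(x)-b\alpha)H(\alpha)$ over $[0,\bar\alpha]$. Then $b\zeta\le S'\le1$, and $\zeta$ is non-increasing because the objective has strictly increasing differences in $(S'(x),\alpha)$. Offer each $y\in[0,y^*]$ with the sure discount $b\int_0^y\zeta\le y$. Payments are non-negative, and it is optimal for type $\alpha$ to buy the units $x$ with $\zeta(x)\ge\alpha$. Profit is $\int_0^{y^*}(S'-b\zeta)H(\zeta)\,dx=\Pi_b$.

Finally, $bD(s/b)=\max_\alpha(s-b\alpha)^+H(\alpha)$ is non-increasing in $b$ and positive for $s>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sure}]
Both parts say that $\Pi_b\ge\Pi^C$ for all admissible $v$ if and only if $\gamma\ge b$, with $b=1$ and $b=\beta$ respectively.

\emph{Step 1: sufficiency.} Let $\gamma\ge b$, so that $r>0$. Use the reduction and put $Y=R/r$, which equals $y$ on $P$. Participation of $\alpha_1$ gives $p(\alpha_1)\ge\beta\alpha_1Y(\alpha_1)$. Moreover $z(\sigma)\ge(1+\mu)\sigma\ge b\sigma/r$. By \eqref{eq:env},
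\[
p(\alpha)\ge b\Big(\alpha_1Y(\alpha_1)+\frac1r\int_{(\alpha,\alpha_1]}\sigma\,d\nu(\sigma)\Big)=b\Big(\alpha Y(\alpha)+\int_\alpha^{\alpha_1}Y\Big).
\]
Lemma \ref{lm:comp} gives $\Pi^C\le\Pi_b$.

\emph{Step 2: a menu for $\gamma<b$.} Put $\delta=1-\gamma/\beta\in(0,1]$ and $J=\int_1^{\bar y}x^{-2\delta}dx$. We can fix $\bar y>1$ with
\begin{equation}\label{eq:J}
(b-\gamma)J>\beta-b .
\end{equation}
This is clear if $b=\beta$. It is also clear if $\delta\le1/2$, because then $J\to\infty$ as $\bar y\to\infty$. In the remaining case $b=1$ and $J\to\beta/(\beta-2\gamma)$, and \eqref{eq:J} follows for large $\bar y$ from
\[
(1-\gamma)\beta-r(\beta-2\gamma)=(1-r)(\beta-\gamma)>0 .
\]
For small $\varepsilon>0$, offer each $y\in[1,\bar y]$ with the sure discount
\[
p(y)=\beta\varepsilon+r\int_1^yz(\varepsilon x^{-\delta})\,dx\ \ge\ \beta\varepsilon+\gamma\varepsilon\int_1^yx^{-\delta}dx=\beta\varepsilon y^{1-\delta}.
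\]
Payments are positive for small $\varepsilon$. The derivative of $u^C$ in $y$ is $r(z(\varepsilon y^{-\delta})-z(\alpha))$. So it is optimal for the play-self to buy the unit $x>1$ exactly when $\alpha\le\varepsilon x^{-\delta}$, and uniquely so if $r>0$. A type $\alpha\le\varepsilon$ who chooses $y$ has $\alpha\le\varepsilon y^{-\delta}$. Hence $p(y)\ge\beta\alpha y$ and she accepts. A type $\alpha>\varepsilon$ would choose $y=1$, and rejects.

\emph{Step 3: comparison of profits.} Let $s(x)=2b\varepsilon\min\{1,x^{-\delta}\}$ on $[0,\bar y]$, and let $h=H'(0)>0$. Near zero, $H(\alpha)\sim h\alpha$ and therefore $D(s)\sim hs^2/4$. If $S'\ge s$ on $[0,\bar y]$, the menu earns at least
\begin{multline*}
(2b-\beta)\varepsilon H(\varepsilon)+\int_1^{\bar y}\big(2b\varepsilon x^{-\delta}-rz(\varepsilon x^{-\delta})\big)H(\varepsilon x^{-\delta})\,dx\\
=h\varepsilon^2\big[2b-\beta+(2b-\gamma)J+o(1)\big]
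\end{multline*}
as $\varepsilon\to0$. On the other hand,
\[
\int_0^{\bar y}bD(s(x)/b)\,dx=h\varepsilon^2\big[b+bJ+o(1)\big].
\]
By \eqref{eq:J} the first expression is strictly larger for small $\varepsilon$. Fix such an $\varepsilon$ and apply part 1) of Lemma \ref{lm:smooth} with $\eta$ below the difference. This gives an admissible $v$ with $\Pi^C>\Pi_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
Steps 1 to 3 prove sufficiency. In them $r\ge r^*>1/2$ and $\gamma\ge1$, so $z(\sigma)\ge\sigma/r$. We use the reduction.

\emph{Step 1: three bounds on $y$.} Participation means $p\ge\alpha(p+L+R)$. So $p(\alpha_1)\ge0$, and $p\ge0$ on $(0,\alpha_1]$ by \eqref{eq:env}. From \eqref{eq:L} we obtain $p+L\ge y$ and
\[
2(p+L)\ge2p+T+\omega(t)=p+(1-r)y+R\ge(1-r)y+R .
\]
Thus on $P$ the value $y(\alpha)$ is at most each of
\[
Y_1=\frac Rr,\qquad Y_2=\frac p\alpha-R,\qquad Y_3=\frac{2p/\alpha-3R}{1-r}.
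\]
For $\alpha<\alpha'$, \eqref{eq:env} gives
\[
\frac{p(\alpha)}\alpha-\frac{p(\alpha')}{\alpha'}\ge\frac{p(\alpha)-p(\alpha')}\alpha\ge\frac{R(\alpha)-R(\alpha')}r\ge0 .
\]
Hence $Y_1$ and $Y_2$ are non-increasing, and so is $Y_3$ if $r<2/3$. The function $y$ need not be monotone, so we put
\[
Y(\alpha)=\sup\{y(\sigma):\sigma\in P,\ \sigma\ge\alpha\}.
\]
Then $Y$ is non-increasing, $Y\le Y_1$ and $Y\le Y_2$. If $r<2/3$, also $Y\le Y_3$.

\emph{Step 2: weights.} Let $\xi_1=1/(1+r)$ and
\[
(\xi_2,\xi_3)=\Big(\frac{1+r}{r(2+r)},\frac2{3r}\Big)\ \text{ if }r<\tfrac23,\qquad \xi_2=\xi_3=\frac1r\ \text{ if }r\ge\tfrac23 .
\]
Then $\xi_1<\xi_2\le\xi_3$. Put $\sigma_0=0$ and $\sigma_j=\alpha_1\xi_j/\xi_3$. We shall use the bound $Y_j$ on $(\sigma_{j-1},\sigma_j]$, where the third interval is empty if $r\ge2/3$. Accordingly, let $(\varphi(\sigma),\psi(\sigma))$ equal
\[
\Big(0,\frac1r\Big),\qquad\Big(\frac1\sigma,-1\Big),\qquad\Big(\frac2{(1-r)\sigma},-\frac3{1-r}\Big)
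\]
on these three intervals. Let $\Phi$ and $\Psi$ be the integrals of $\varphi$ and $\psi$ from $0$. We claim that
\begin{equation}\label{eq:cert}
\Phi(\alpha_1)\le1,\qquad\Psi(\alpha_1)=0,\qquad \Delta(\sigma):=\sigma(1-\Phi(\sigma))-r\Psi(\sigma)\ge0\ \text{ on }[0,\alpha_1].
\end{equation}

First note that $\Psi(\sigma_2)=(\alpha_1/\xi_3)(1/r-\xi_2)$. If $r\ge2/3$, this gives $\Psi(\alpha_1)=0$, and $\Phi(\alpha_1)=\ln(1+1/r)<1$. If $r<2/3$, then $\Phi(\alpha_1)=I(r)\le1$ by \eqref{eq:I}, and $\Psi(\alpha_1)=0$ because
\[
\frac1r-\xi_2=\frac1{r(2+r)}=\frac{3(\xi_3-\xi_2)}{1-r}.
\]

The continuous function $\Delta$ vanishes on $[0,\sigma_1]$ and is non-negative at $\alpha_1$. On each of the other intervals it is an affine function minus a positive multiple of $\sigma\ln\sigma$, and hence concave. It remains to check the point $\sigma_2$ when $r<2/3$. There
\[
\Delta(\sigma_2)=\sigma_2\big(\xi_1+\ln(1-\xi_1^2)\big),\qquad 0<\xi_1<2/3 .
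\]
This is positive, because $x+\ln(1-x^2)$ is concave, vanishes at $0$ and equals $2/3-\ln(9/5)>0$ at $2/3$. So \eqref{eq:cert} holds.

\emph{Step 3: comparison with timeline A.} Fix $\alpha\in(0,\alpha_1]$ and write $\sigma\vee\alpha=\max\{\sigma,\alpha\}$. Step 1 and $p\ge0$ give
\[
Y(\sigma\vee\alpha)\le\varphi(\sigma)p(\sigma\vee\alpha)+\psi(\sigma)R(\sigma\vee\alpha),\qquad0<\sigma\le\alpha_1 .
\]
Integrate over $\sigma$, insert \eqref{eq:env} and use Fubini's theorem:
\[
\alpha Y(\alpha)+\int_\alpha^{\alpha_1}Y\le\Phi(\alpha_1)p(\alpha_1)+\Psi(\alpha_1)R(\alpha_1)+\int_{(\alpha,\alpha_1]}(\Phi z+\Psi)\,d\nu .
\]
By \eqref{eq:cert}, $\Phi\le1$ and $\Psi(\sigma)\le(1-\Phi(\sigma))\sigma/r\le(1-\Phi(\sigma))z(\sigma)$. The right side is therefore at most $p(\alpha_1)+\int_{(\alpha,\alpha_1]}z\,d\nu=p(\alpha)$. Lemma \ref{lm:comp} with $b=1$ gives $\widetilde\Pi^C\le\Pi^A$.

\emph{Step 4: necessity.} If $r<1/(1+\mu)$, Theorem \ref{th:sure} applies. So let $0<r<r^*$, which means $I(r)>1$. Fix $\eta\in(0,1/2)$ with $I(r)>1+\eta\gamma I(r)$. For small $\varepsilon>0$ and $y\in[0,1]$, define $a(y)$ and $p(y)$ by
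\[
\frac{a(y)}{1-a(y)}=\frac\varepsilon{r+\ell(y)},\qquad p(y)=\varepsilon+\eta r\int_0^yz(a(x))\,dx .
\]
Then $a$ is strictly decreasing and $p(1)=\varepsilon(1+\eta\gamma I(r))$.

We sell $y$ against a lottery $t_y$ with
\[
T=y-p(y),\qquad L\le\ell(y),\qquad\omega(t_y)=(1-\eta)r(1-y).
\]
To construct it, start from the payment that equals $\ell(y)/\eta$ with probability $\eta$, equals $-(\ell(y)-T)/\eta$ with probability $\eta$, and is zero otherwise. It has mean $T$, its positive part has mean $\ell(y)$, and its $\omega$ is $(1-\eta)(2\ell(y)-T)\ge(1-\eta)r(1-y)$. Shrink it linearly towards its mean until $\omega$ has the required value. By convexity this does not raise $L$.

The risk of contract $y$ is $R=r(1-\eta+\eta y)\le r$. The derivative of $u^C$ in $y$ is thus $\eta r(z(a(y))-z(\alpha))$, and the play-self buys the unit $x$ exactly when $\alpha\le a(x)$. A type who chooses $y>0$ has $\alpha\le a(y)$. Hence
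\[
(1-\alpha)p(y)\ge(1-\alpha)\varepsilon\ge\alpha(r+\ell(y))\ge\alpha(R+L),
\]
and she accepts. Take $s=\bar\alpha$. If $S(y)\ge sy$ on $[0,1]$, profit is at least
\[
\Theta(H)=s\int_0^1H(a(x))\,dx-p(1).
\]
Apply part 2) of Lemma \ref{lm:smooth} with $\alpha_1=a(0)$. We have
\[
\frac{\Theta(H_0)}{s-\alpha_1}=\int_0^1\frac{s\,dx}{s-a(x)}-\frac{p(1)}{s-a(0)}
=1+\frac\varepsilon s\big(I(r)-1-\eta\gamma I(r)\big)+O(\varepsilon^2),
\]
which exceeds $1$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
1) A participant has $p\ge\beta\alpha y$, so she yields at most $\int_0^\infty(S'(x)-\beta\alpha)^+dx$. For $s>0$,
\[
\E[(s-\beta\alpha)^+]=\beta\int_0^{s/\beta}H(\alpha)\,d\alpha\le\beta\int_0^{s/\beta}\frac{D(s)}{s-\alpha}\,d\alpha=(1+r)\ln\Big(1+\frac1r\Big)D(s).
\]
Put $s=S'(x)$ and integrate over $x$.

2) By 1), we only need a lower bound with sure payments. Fix $\eta\in(0,1)$ and put
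\[
s=\min\{\bar\alpha,1/2\},\qquad\alpha_0=(1-\eta)s,\qquad\alpha_1=s/\beta,\qquad y_0=\alpha_0/\alpha_1 .
\]
For small $r$ we have $y_0<1$ and $\gamma<1/2$. Offer each $y\in[y_0,1]$ with the sure discount
\[
p(y)=\beta\alpha_0+r\int_{y_0}^yz(\alpha_0/x)\,dx .
\]
Since $\beta\alpha_0=sy_0$ and $rz(\alpha_1)\le2\gamma s$, we have $sy-p(y)\ge(1-2\gamma)s(y-y_0)\ge0$. In particular payments are non-negative. The play-self buys the unit $x>y_0$ exactly when $\alpha\le\alpha_0/x$. Each type $\alpha\le\alpha_1$ thus has $\alpha y\le\alpha_0$, so $p(y)\ge\beta\alpha y$ and she accepts. If $S(y)\ge sy$ on $[0,1]$, profit is at least
\[
(1-2\gamma)s\int_{y_0}^1H(\alpha_0/x)\,dx\ge(1-2\gamma)(1-\eta)\int_{\alpha_0}^{\alpha_1}H(\alpha)\,d\alpha .
\]
Part 2) of Lemma \ref{lm:smooth} gives
\[
\sup_{G,v}\frac{\Pi^C}{\Pi^A}\ge(1-2\gamma)(1-\eta)\ln\frac{s-\alpha_0}{s-\alpha_1}=(1-2\gamma)(1-\eta)\ln\frac{\eta(1+r)}r .
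\]
Divide by $\ln(1/r)$, let $r\to0$, and then let $\eta\to0$.
\end{proof}

\section{Proofs for Section \ref{sec:auction}}

\paragraph{Timelines A and B.} Let $\Rev_0$ be the optimal revenue from risk-neutral bidders. By Myerson \cite{myerson}, it is the maximum of
\begin{equation}\label{eq:my}
\sum_i\E\Big[\theta_ix_i(\theta_i)-\int_{\underline\theta}^{\theta_i}x_i(s)\,ds\Big]
\end{equation}
over feasible profiles of non-decreasing interim winning probabilities $x_i$. The bracketed payments implement such a profile. A non-negative profile that lies below a feasible one is feasible, since the object can be withheld. Writing $x_i$ as a mixture of step functions gives $\Rev_0\le N\max_\theta\theta(1-F(\theta))$. The second-price auction shows that $\Rev_0\to\bar\theta$ as $N\to\infty$.

In timelines A and B, decision utility divided by $1+\mu^g$ has the form $x\theta-k$, with $0\le x\le Q$ and $T\le\rho k$. An equilibrium therefore defines an incentive compatible and individually rational mechanism $(x,k)$ for risk-neutral bidders, and revenue is at most $\rho\Rev_0$. Charging $\rho$ times the optimal payments in \eqref{eq:my} attains this bound in timeline A. Hence
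\[
\Rev^B\le\Rev^A=\rho\Rev_0 .
\]
In timeline C, \eqref{eq:L} and \eqref{eq:ua} show that every entrant satisfies
\begin{equation}\label{eq:ir}
(1+\kappa)T\le V(Q)\theta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:auction}, part 1) and necessity in part 3)]
On $[0,n^2]$ let
\[
1-F(\theta)=\frac{n^2-\theta}{n^2(1+\theta)} .
\]
The virtual value is $(\theta^2+2\theta-n^2)/(1+n^2)$, so $F$ is regular. Since $\theta(1-F(\theta))<1$, we have $\Rev^A\le N\rho$. For fixed $K\ge1$, $Kn(1-F(Kn))\to1$ as $n\to\infty$.

Let $w=\Lambda^m/2$ for part 1) and $w=0$ for part 3). Fix $K$ with
\begin{equation}\label{eq:K}
1\le\frac{(1+\kappa)(1+w)}{1+\kappa+w}<K<1+\kappa .
\end{equation}
Let $q<1$ be close to $1$, and put $a=F(n)^{N-1}$, which tends to $1$.

An entrant says ``low'' or ``high''. The object is assigned only if exactly one bidder has entered. She then receives it with probability $q$ after ``low'' and for sure after ``high''. Regardless of the assignment, the expected payments for the two messages are
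\[
T_1=\frac{V(aq)\,n}{1+\kappa+w},\qquad T_2=(1+w)T_1+\big(W(a)-W(aq)\big)Kn .
\]
The payment $T_2$ is sure, and so is $T_1$ if $w=0$. If $w>0$, ``low'' costs $2T_1$ or $0$ according to a fair coin. In both cases $\Lambda^m\omega(t)=wT_1$ after ``low''.

Suppose the other bidders enter exactly when their values are at least $n$. By \eqref{eq:ua}, the play-self says ``high'' exactly when $\theta\ge Kn$, and a type below $Kn$ enters exactly when $\theta\ge n$. The types $\theta\ge Kn$ enter if $V(a)K\ge(1+\kappa)T_2/n$. By \eqref{eq:K} this inequality is strict at $a=q=1$, so it holds for $a$ and $q$ near $1$. We thus have an equilibrium. As $n\to\infty$, revenue per bidder satisfies
\[
T_1(1-F(n))+(T_2-T_1)(1-F(Kn))\ \longrightarrow\ \frac{V(q)(1+w/K)}{1+\kappa+w}+1-W(q).
\]
If $w>0$, the limit exceeds $\rho$ for $q$ near $1$, because $K<1+\kappa$. This proves part 1). If $w=0$, the auction is all-pay and the limit equals
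\[
\rho+\frac{1-q}{1+\kappa}\big(\kappa(1+\Lambda^gq)-\mu^g\big).
\]
This exceeds $\rho$ for $q$ near $1$ whenever $\mu^g<\kappa(1+\Lambda^g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:auction}, part 2)]
Take any equilibrium in timeline C. Let $Q_i=Q_i(\theta_i)$ be the interim winning probability, which is zero for types who stay out. By \eqref{eq:ir}, $1+\kappa$ times revenue is at most
\[
\sum_i\E[V(Q_i)\theta_i]=\E[Z],\qquad Z=\sum_i\mathbf 1_{\{i\text{ wins}\}}\big(1+\mu^g-\Lambda^g(1-Q_i)\big)\theta_i .
\]
We always have $Z\le(1+\mu^g)\bar\theta$. Let $\theta_0$ be the median of $F$. The events $\{Q_i\ge1/2,\ \theta_i\ge\theta_0\}$ are independent. Their probabilities satisfy $\pi_i\le1/2$ and $\sum_i\pi_i\le2\sum_i\E Q_i\le2$. Since $1-\pi\ge4^{-\pi}$ on $[0,1/2]$, with probability at least $1/16$ none of them occurs. In that case
\[
Z\le\max\big\{(1+\mu^g-\Lambda^g/2)\bar\theta,\ (1+\mu^g)\theta_0\big\}<(1+\mu^g)\bar\theta .
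\]
So $\Rev^C\le\rho\bar\theta-d$ for some $d>0$ that does not depend on $N$, whereas $\Rev^A\to\rho\bar\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:auction}, sufficiency in part 3)]
Let $\mu^g\ge\kappa(1+\Lambda^g)$. Fix an equilibrium of an all-pay auction and a bidder. Let $Q(\theta)$ and $T(\theta)$ belong to the message of her play-self, whether or not she enters. Write $W_\theta=W(Q(\theta))$ and $V_\theta=V(Q(\theta))$.

For $\theta<\theta'$, incentive compatibility gives $W_\theta\le W_{\theta'}$ and
\[
0\le T(\theta')-T(\theta)\le\theta'(W_{\theta'}-W_\theta).
\]
On $[0,1]$ the function $W$ is strictly increasing, with slope at most $1+\Lambda^g$. So $Q$ is non-decreasing and
\begin{equation}\label{eq:slope}
\kappa(W_{\theta'}-W_\theta)\le\mu^g(Q(\theta')-Q(\theta)),\quad\text{that is,}\quad W_{\theta'}-W_\theta\le\frac{V_{\theta'}-V_\theta}{1+\kappa}.
\end{equation}
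From $\theta$ to $\theta'$, the term $\mu^mT+\Lambda^mT^+$ thus rises by at most $\kappa\theta'(W_{\theta'}-W_\theta)$, which is at most the rise in $\mu^gQ(\theta)\theta$. The maximized $u^C$ is non-decreasing as well. By \eqref{eq:ua}, $u^B$ is non-decreasing in $\theta$, so the entrants form an upper interval.

Put $x(\theta)=V_\theta/(1+\mu^g)$ for entrants and $x(\theta)=0$ otherwise. Then $x$ is non-decreasing and lies below the actual winning probability. For entrants $\theta_1\le\theta$, the envelope formula reads
\[
T(\theta)=T(\theta_1)+\theta_1(W_\theta-W_{\theta_1})+\int_{\theta_1}^\theta(W_\theta-W_s)\,ds .
\]
Bounding the first term by \eqref{eq:ir} and the others by \eqref{eq:slope} gives
\[
T(\theta)\le\rho\Big(\theta x(\theta)-\int_{\theta_1}^\theta x(s)\,ds\Big).
\]
Let $\theta_1$ decrease to the infimum of the entrants, take expectations and sum over bidders. The functions $x$ form a feasible profile, so by \eqref{eq:my} revenue is at most $\rho\Rev_0=\Rev^A$.
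\end{proof}

\end{document}
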